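# Constraints as Bets: Five Principles for Inferring Probabilities from Conflicting Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rules that select probability distributions from weighted, possibly inconsistent samples of proper linear constraints, on all finite domains. We require nonempty convex answers with a closed graph in the weights, invariance under splitting and adding states, two weak principles for combining samples that agree, and a nondegeneracy condition. The rules with these properties are exactly the nondegenerate *balance rules*. Under such a rule each constraint places a conditional bet whose stake is proportional to the probability of its condition, and the selected distributions are the equilibria of these bets. None of these rules maximizes a likelihood, and none is equivariant in Jaeger's sense. For two explicit balance rules we prove finite-sample bounds on a weighted error. These need an unbiasedness condition on the constraints, but no independence or symmetry.

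## 1 Introduction

Information about a distribution $p$ on a finite domain often arrives as linear constraints, such as bounds $p(A\mid B)\le z$. When the constraints come from several sources, some are repeated and some contradict each other. Jaeger [2001] proposed to regard them as data and to treat the choice of $p$ as statistical estimation. He constructed a maximum likelihood rule that is equivariant under reweighting of the states. He proved it consistent for a large class of symmetric mechanisms, and he left open by what criteria such rules should be judged and which rules would then be best.

One criterion with a long history is representation independence [Paris, 1994; Jaeger, 1998; Halpern and Koller, 2004]. Another is that the answer be unambiguous: a rule that accepts two distributions should accept their mixtures. Two examples show that these are hard to combine once constraints conflict.

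**Example 1.1** Twenty mechanics estimate the probability that a rattling engine ($B$) has a worn bearing ($A\subset B$). Ten say 0.1 and ten say 0.9. A workshop record gives $p(B)=0.5$. If we minimize the sum of the squared violations of the linear equations $p(A)-zp(B)=0$ and $p(B)-0.5=0$, we obtain $p(B)\approx0.12$. Nobody disputed the record. The rule makes rattling rare because this hides the disagreement about bearings.

**Example 1.2** We might instead minimize the sum of the squared errors $p(A\mid B)-z$, which amounts to maximizing a Gaussian likelihood. Suppose that two factories each make two products. The defect rate of each factory is reported as 0.1, and that of each product as 0.9. This sample treats all eight states alike, and the uniform distribution has total error 0.64. But the error can be brought close to 0.32 by making one factory and one product very rare, so that their reports can be matched separately. There are four ways of doing this, and a symmetric mixture of them scores worse than each.

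We show that there is a way around both difficulties, and that under five principles it is the only one. Let a bookmaker post odds $q$. The source of each constraint places a bet that is fair at these odds and is called off outside its condition $B$. The stake is $q(B)$ times a monotone function of the posted conditional probabilities. Select $p$ if, under $p$, no bookmaker can expect to gain from the sum of these bets. We call this a *balance rule*.

Theorem 3.3 says that the five principles characterize the nondegenerate balance rules. The principles assume no objective function, ordering, or smoothness. Theorem 5.1 shows that three of them already exclude every likelihood rule, and that the five exclude equivariance. Theorem 6.1 shows that statistical guarantees remain available.

The classical characterizations of selection rules concern consistent constraints, and they lead to the minimization of a divergence [Shore and Johnson, 1980; Paris and Vencovská, 1990; Csiszár, 1991]. So does the recent one of Trésor *et al.* [2026]. For inconsistent information, particular minimization rules have been proposed and tested against postulates [Osherson and Vardi, 2006; Adamčík and Wilmers, 2014; Potyka, 2014]. Our two examples are of this kind. Capotorti *et al.* [2009] weight errors by the probability of the conditioning event, again inside a minimization.

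The closest result in spirit is the characterization of maximal lotteries in social choice by Brandl *et al.* [2016]; see also Brandl and Brandt [2026]. There, too, consistency principles force the solution of a game. From that literature we borrow the use of cloning and averaging to produce symmetric instances, and the separation argument of Young [1975] and Myerson [1995]. Our equilibria are weak solutions of monotone variational inequalities [Minty, 1962], which Juditsky and Nemirovski [2019] have used in place of nonconvex likelihood maximization.

## 2 Samples and Principles

For a finite domain $D$, let $\Delta(D)$ be the set of distributions on $D$. We also use unnormalized vectors $p\ge0$, and write $p(A)=\sum_{i\in A}p_i$. A vector is *positive* if all its entries are.

As in [Jaeger, 2001], all constraints are proper. Thus a *constraint* is a vector $s\in\mathbb R^D$ with both a positive and a negative entry, read as $s\cdot p\le0$. We normalize it by $\max s-\min s=1$. Its *condition* is $B_s=\{i\mid s_i\neq0\}$, and its *type* $\tau_s$ is the set of its nonzero values. The *profile* of $p$ is the vector $p^s\in\mathbb R^{\tau_s}$ with entries
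$$p^s_o=p(\{i\mid s_i=o\}).$$
A *bound* is a constraint whose type has two elements. It has the form $1_A-z1_B$ with $A\subset B$, and says that $p(A\mid B)\le z$.

A *sample* is a finite formal sum $S=\sum_s w_s s$ with real weights $w_s\ge0$. A *selection rule* assigns a set $\mathit{sel}(S)\subseteq\Delta(D)$ to every sample on every finite domain. The empty sample selects everything. For an unnormalized $p$, we write $p\in\mathit{sel}(S)$ if $p=0$ or the normalization of $p$ is selected.

A *representation map* $f$ is a surjection from a subset of a domain $D'$ onto $D$. It translates a constraint $s$ on $D$ into $f^*s=s\circ f$, extended by zero. It takes a vector $p$ on $D'$ to the vector $f_*p$ with entries $p(f^{-1}(i))$.

**P1 (Regularity).** Each $\mathit{sel}(S)$ is nonempty and convex. For fixed $s_1,\dots,s_N$, the set of pairs $(w,p)$ with $w\ge0$ and $p\in\mathit{sel}(\sum_kw_ks_k)$ is closed.

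**P2 (Representation independence).** For every representation map, $p\in\mathit{sel}(f^*S)$ iff $f_*p\in\mathit{sel}(S)$.

**P3 (Pooling).** $\mathit{sel}(cS)=\mathit{sel}(S)$ for $c>0$, and $\mathit{sel}(S)\cap\mathit{sel}(T)\subseteq\mathit{sel}(S+T)$.

**P4 (Confirmation).** If $t$ is a bound and some $q\in\mathit{sel}(S)\cap\mathit{sel}(t)$ has $q(B_t)>0$, then $\mathit{sel}(S+wt)\subseteq\mathit{sel}(t)$ for all $w>0$.

**P5 (Nondegeneracy).** For any distinct positive distributions $p,q$ on two states, some single bound selects $q$ but not $p$.

P2 is a strong form of representation independence. Splitting a state yields no conclusion about its parts, and information that is entirely conditional on an event yields no conclusion about the probability of that event. The latter is what fails in Example 1.1.

P3 and P4 are weakenings of a familiar property of likelihood: if two samples have common maximizers, these are the maximizers of the combined sample. P5 holds if a single bound selects its admissible region, and also if it selects the value it mentions. We do not require selected distributions to satisfy the constraints.

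## 3 Balance Rules

**Definition 3.1** A *score* for a type $\tau$ is a map $\psi_\tau$ from the positive vectors of $\mathbb R^\tau$ to $\mathbb R^\tau$ such that, for all positive $m,a$ and all $c>0$,
$$\psi_\tau(cm)=c\,\psi_\tau(m),\qquad \psi_\tau(m)\cdot m=0,\qquad \psi_\tau(m)\cdot a+\psi_\tau(a)\cdot m\le0. \tag{1}$$

Given the second condition, the third says that $\psi_\tau$ is a monotone operator. Scores need not be continuous.

**Definition 3.2** Let a score be given for every type. For positive $q$, let $F_s(q)\in\mathbb R^D$ have the value $\psi_{\tau_s}(q^s)_o$ where $s$ has the value $o\ne0$, and the value 0 outside $B_s$. Put $F_S=\sum_sw_sF_s$. The associated *balance rule* is
$$\mathit{sel}_\psi(S)=\{p\in\Delta(D)\mid F_S(q)\cdot p\le0\text{ for all positive }q\}. \tag{2}$$

The vector $F_s(q)$ is the bookmaker's payoff from the bet of $s$. Since $F_s(q)\cdot p=\psi_{\tau_s}(q^s)\cdot p^s$, the map $F_S$ inherits the properties (1).

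For an example, let $x_s(p)=s\cdot p/p(B_s)$. For a bound this is $p(A\mid B)-z$. Any nondecreasing function $h$ defines scores through
$$F_s(q)=q(B_s)\,h(x_s(q))\,\bigl(s-x_s(q)1_{B_s}\bigr), \tag{3}$$
because
$$F_s(q)\cdot p=q(B_s)\,p(B_s)\,h(x_s(q))\,\bigl(x_s(p)-x_s(q)\bigr). \tag{4}$$
Here and below, a product containing a factor $p(B_s)=0$ is zero. For a bound, the vectors orthogonal to a profile form a line. Hence *every* score for a bound has the form (3), with a nondecreasing $h$ that may depend on the type.

**Theorem 3.3** Every balance rule satisfies P1–P4. Every selection rule that satisfies P1–P5 is a balance rule.

*Proof of the first statement.* Convexity, closedness and P3 are immediate from (2). P2 holds because $F_{f^*S}(q)\cdot p=F_S(f_*q)\cdot f_*p$, and $f_*$ maps the positive vectors onto the positive vectors.

For nonemptiness, take positive distributions $q_1,\dots,q_k$ and put $H_{ab}=F_S(q_a)\cdot q_b$. By (1), $\nu^\top H\nu\le0$ for every probability vector $\nu$. The minimax theorem gives a probability vector $\mu$ with $H\mu\le0$. So $\sum_b\mu_bq_b$ satisfies the $k$ corresponding inequalities in (2). Compactness gives a distribution that satisfies all of them.

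For P4, let $q$ be as in its hypothesis, and suppose that $p\notin\mathit{sel}_\psi(t)$. By (4), $p(B_t)>0$ and $h(x_0)(x_t(p)-x_0)>0$ for some $x_0$. Assume that both factors are positive; the other case is symmetric. Since $t$ selects $q$, we have $x_t(q)\le x_0$. Choose $c>0$ with $x_0<x_t(p+cq)<x_t(p)$, and put $v=p+cq+\varepsilon\mathbf 1$. By (4), $F_t(v)\cdot p$ stays above a positive constant as $\varepsilon\downarrow0$. On the other hand,
$$F_S(v)\cdot p=-cF_S(v)\cdot q-\varepsilon F_S(v)\cdot\mathbf 1\ \ge\ \varepsilon F_S(\mathbf 1)\cdot v\ \longrightarrow\ 0 .$$
Thus $F_{S+wt}(v)\cdot p>0$ for small $\varepsilon$, and $p\notin\mathit{sel}_\psi(S+wt)$. ∎

## 4 From Principles to Scores

We now prove the second statement of Theorem 3.3. Let *sel* satisfy P1–P5. We record everything that *sel* selects in one convex cone, and obtain the scores from a linear functional that is nonpositive on this cone. The main work is to show that a nonzero such functional exists.

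### 4.1 Two ways to have a distribution selected

**Lemma 4.1** If the permutations of $D$ that fix $S$ act transitively on $D$, then $S$ selects the uniform distribution.

*Proof.* By P2, $\mathit{sel}(S)$ is invariant under these permutations. Average the images of one of its members and use convexity. ∎

We apply this to the following sample. Let $\varphi:\mathbb Z_M\to\tau$ be onto a type $\tau$, and let $L\ge1$. The states are the pairs $(u,y)$ with $u\in\mathbb Z_M$ and $y\in\{1,\dots,L\}^{\mathbb Z_M}$. Define
$$W(\varphi,L)=\sum_{k\in\mathbb Z_M}\sum_{i=1}^L\sigma_{k,i},\qquad \sigma_{k,i}(u,y)=\begin{cases}\varphi(u-k)&\text{if }y_k=i,\\0&\text{otherwise.}\end{cases}$$
This sample is fixed by permuting the values of any one coordinate $y_k$. It is also fixed by shifting $u$ and the coordinates of $y$ simultaneously. These symmetries act transitively, so $W(\varphi,L)$ selects the uniform distribution.

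On two states we identify a distribution with the probability of the first state, so that selected sets are closed intervals. A *bracket* of $x\in(0,1)$ is a pair of bounds $t^-,t^+$ whose selected intervals both meet $(0,1)$ and lie strictly to the left and to the right of $x$, respectively. Brackets exist by P5. A bracket of $x$ is also a bracket of all nearby points.

**Lemma 4.2** Let $q$ be positive on $D$, and fix a tree with vertex set $D$. For each edge $\kappa=(i,j)$, let $t_\kappa^-,t_\kappa^+$ be bounds with condition $\{i,j\}$ that form a bracket of $q_i/(q_i+q_j)$. Then for every constraint $s$ there is a sample $T$ of these bounds with $q\in\mathit{sel}(s+T)$.

*Proof.* First consider two states and $S_\theta=(1-\theta)t^-+\theta t^+$ for $\theta\in[0,1]$. Choose $y^\pm\in\mathit{sel}(t^\pm)\cap(0,1)$. By P1, the graph of $\theta\mapsto\mathit{sel}(S_\theta)$ over any closed interval is connected. If $\mathit{sel}(S_\theta)$ lay to the left of $y^-$, then some $S_{\theta'}$ with $\theta'>\theta$ would select $y^-$. But $S_\theta$ is a mixture of $S_{\theta'}$ and $t^-$, so it would select $y^-$ too. The same argument applies on the right. Hence every $S_\theta$ selects a positive distribution.

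Now put $T_\theta=\sum_\kappa\bigl((1-\theta_\kappa)t_\kappa^-+\theta_\kappa t_\kappa^+\bigr)$ with all $\theta_\kappa\in[0,1]$. Normalize $q$, and let $g_\kappa(v)=v_iq_j-v_jq_i$. The only distribution at which all $g_\kappa$ vanish is $q$.

Ratios along the edges of a tree can be prescribed independently. So some positive distribution is selected by every edge term of $T_\theta$. By P3 and P4:

(a) If $\theta_\kappa=1$, then $g_\kappa\ge0$ on $\mathit{sel}(T_\theta)$. If $\theta_\kappa=0$, then $g_\kappa\le0$ there. In either case $q\notin\mathit{sel}(T_\theta)$.

For $\varepsilon>0$, Kakutani's theorem on the product of the cube and $\Delta(D)$ gives a pair $(\theta,v)$ with $v\in\mathit{sel}(\varepsilon s+T_\theta)$ and

(b) $\theta_\kappa=1$ if $g_\kappa(v)<0$, and $\theta_\kappa=0$ if $g_\kappa(v)>0$.

If $v=q$ for some $\varepsilon$, take $T=T_\theta/\varepsilon$. Otherwise each $\theta$ lies on the boundary of the cube. A limit point $(\theta,v)$ as $\varepsilon\to0$ then has $\theta$ on the boundary, satisfies (b), and has $v\in\mathit{sel}(T_\theta)$. Together (a) and (b) force $v=q$, contrary to the last part of (a). ∎

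### 4.2 A cone

For a type $\tau$, a positive *rational* vector $m\in\mathbb Q^\tau$ and any $a\in\mathbb R^\tau$, introduce a symbol $[\tau,m,a]$. Let $E$ be the real vector space generated by these symbols, subject to additivity in $a$ and to $[\tau,m,cm]=0$ for all real $c$. Formally,
$$E=\bigoplus_{\tau,m}\ \mathbb R\otimes_{\mathbb Q}(\mathbb R^\tau/\mathbb Rm),\qquad[\tau,m,a]=1\otimes a .$$
We do not yet impose real homogeneity in $a$, because the symmetrization below needs relations with integer coefficients. For positive rational $p$ and any real vector $q$, put
$$\xi(S,p,q)=\sum_sw_s[\tau_s,p^s,q^s].$$
Let $C$ be the set of all $\xi(S,p,q)$, on all domains, for which $q\ge0$ is selected by $S$. By P2 and P3, $C$ is a convex cone: two of its elements are added by taking the disjoint union of their domains.

A *unit* is an element $e=\xi(t,m,b)$ of $C$, where $t$ is a bound on two states, $b$ is positive and selected by $t$, and $m$ is positive, rational and not selected by $t$.

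**Lemma 4.3** If $e$ is a unit, then $-e\notin C$.

*Proof.* Suppose that $-e\in C$, and adjoin the two states of $e$ to a domain that witnesses this. We obtain a sample $S$, a bound $t$, a positive rational $p$ and a vector $q\ge0$ with
$$q\in\mathit{sel}(S)\cap\mathit{sel}(t),\qquad q(B_t)>0,\qquad p\notin\mathit{sel}(t),\qquad \xi(S+t,p,q)=0 .$$
We twice use the following fact: a nonnegative vector in a subspace defined over $\mathbb Q$ is a nonnegative combination of nonnegative integer vectors of that subspace.

*Groups.* The real linear relations among elements $1\otimes a_i$ are spanned by the rational relations among the $a_i$. Hence $S+t$ is a positive combination of samples $s_1+\dots+s_L$, with repetitions allowed, in which all $s_i$ have the same type and the same profile $p^{s_i}=\mu$, and
$$\sum_{i=1}^Lq^{s_i}\in\mathbb R\mu. \tag{5}$$
Call these finitely many samples *groups*.

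*Colours.* The conditions (5) for all groups are rational linear equations in $q$, and $p$ also solves them. We can therefore write
$$q=cp+\sum_{j=1}^Jc_jq_j$$
with nonnegative integer solutions $q_j$ and coefficients $c,c_j\ge0$. We take $c>0$ if $q$ is positive. Rescale $p$, adjusting $c$, so that $q_0=p-\sum_{j\ge1}q_j$ is a nonnegative integer vector. It is again a solution. Put $c_0=0$. We remain free to multiply $p$ and all $q_j$ by a common positive integer, adjusting the coefficients.

Let $\Omega$ be a domain with sufficiently many states of each colour $j=0,\dots,J$. Let $P=\mathbf 1$, and let $Q$ have the value $c+c_j$ on colour $j$. Choose a representation map $f$ whose fibre over each $d\in D$ contains $(q_j)_d$ states of colour $j$. Then $f_*P=p$ and $f_*Q=q$.

For a sample $U$ on $\Omega$, let $\overline U$ be its average over all permutations that preserve colours. These permutations fix $P$ and $Q$. So if $U$ selects one of these vectors, then so does $\overline U$. For a single constraint $\sigma$, the sample $\overline\sigma$ depends only on the *table* of $\sigma$, which lists the number of states of each colour at each nonzero value.

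*Completing a group.* Fix a group, and write $\sum_iq_j^{s_i}=L\lambda_j\mu$, as (5) allows. Take $W=W(\varphi,L)$, where the fibres of $\varphi$ have sizes proportional to $\mu$. Transfer $W$ to $\Omega$ by replacing its states with disjoint cells of equal size, chosen so that $P$ has profile $\mu$ for each $\sigma_{k,i}$. In a cell $(u,y)$ with $y_0=i$, let the fraction of colour $j$ be
$$(q_j^{s_i})_{\varphi(u)}\big/\mu_{\varphi(u)} .$$
These fractions sum to one. After a suitable common multiplication, all the required numbers of states are integers, for all groups.

The transferred sample $W$ selects $P$, and $\sigma_{0,i}$ has the same table as $f^*s_i$.

Now let $k\ne0$. The condition of $\sigma_{k,i}$ splits according to $u$ into $M$ blocks of equal size. In each block all values of $y_0$ occur equally often, so colour $j$ has the fraction $\lambda_j$, whatever $u$ is. Rotating the blocks therefore gives $M$ constraints with the same table. The blocks have equal $Q$-mass, so the sum of these constraints selects $Q$, by Lemma 4.1 and P2. Hence $\overline{\sigma_{k,i}}$ selects $Q$.

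Thus $\overline W$ selects $P$, and it is the sum of $\overline{f^*(s_1+\dots+s_L)}$ and a sample that selects $Q$.

*Contradiction.* Summing over the groups, we find a sample $V$ that selects $Q$ and for which $\overline{f^*S}+\overline{f^*t}+V$ selects $P$. Every permuted copy of $f^*S$ or $f^*t$ in this sum selects $Q$. So the sum has the form $U+wf^*t$, with $w>0$ and $Q\in\mathit{sel}(U)\cap\mathit{sel}(f^*t)$. By P4, $P\in\mathit{sel}(f^*t)$. By P2 this means $p\in\mathit{sel}(t)$, a contradiction. ∎

**Lemma 4.4** If $e$ is a unit and $\eta\in E$, then $\eta+Ke\in C$ for some $K\ge0$.

*Proof.* Let $e=\xi(t,m,b)$. The elements $\eta$ with the stated property form a convex cone $E^+\supseteq C$. The negative of a symbol is a symbol, so it suffices to show that $E^+$ contains all symbols.

First, every $a\in\mathbb R^2$ equals some $cb$ modulo $\mathbb Rm$. For an integer $K>|c|$,
$$\xi(t,m,a)+Ke=\xi(t,m,(c+K)b)\in C.$$
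So $\xi(t,m,a)\in E^+$ for all $a$.

Second, choose a bound $t'$ that forms with $t$ a bracket of the normalization of $m$. Given $a$, add a large multiple of $m$ to it, so that it becomes positive and is bracketed by $t,t'$. This changes no symbol. By Lemma 4.2, $a$ is selected by some $w't'+wt$ with $w'>0$. Hence
$$w'\xi(t',m,a)\in C+w\,\xi(t,m,-a)\subseteq E^+ .$$

Finally, consider any $[\tau,\mu,a]$. After adding a large multiple of $\mu$, the vector $a$ is positive and the numbers $\gamma_o=a_o/\mu_o$ have ratios as close to 1 as we wish. Fix $o_0\in\tau$. For every other $o\in\tau$, add two new states $o',o''$ and the path $o_0,o',o'',o$. This gives a tree. Define
$$p=\mu,\quad q=a\quad\text{on }\tau,\qquad\quad p=(m_1,m_2),\quad q=(\gamma_{o_0}m_1,\gamma_om_2)\quad\text{on }(o',o'').$$
Let $s$ be the identity on $\tau$ and zero elsewhere. Apply Lemma 4.2, using the bracket $t,t'$ on each edge $(o',o'')$ and arbitrary brackets on the other edges. On those other edges $q$ is proportional to $p$, so their symbols vanish. Therefore $[\tau,\mu,a]$ differs from the element $\xi(s+T,p,q)$ of $C$ by a linear combination of symbols of the first two kinds. It thus lies in $E^+$. ∎

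### 4.3 The scores

**Step 1: a linear functional.** The M. Riesz extension theorem says that if $E=E_0+C$ for a subspace $E_0$ and a convex cone $C$, then a linear functional on $E_0$ that is nonpositive on $E_0\cap C$ extends to one on $E$ that is nonpositive on $C$.

Fix a unit $e$ and take $E_0=\mathbb Re$. Lemmas 4.3 and 4.4 give a functional $\Lambda$ with $\Lambda\le0$ on $C$ and $\Lambda(e)=-1$. For any other unit $e'$, some $-e+Ke'$ lies in $C$. Hence $\Lambda$ is negative on every unit.

If $S$ selects $q$, the function $c\mapsto\Lambda\xi(S,p,cq)$ is additive and nonpositive on $(0,\infty)$, and therefore linear. So, for fixed $c>0$, the linear functional that takes $[\tau,m,a]$ to $\Lambda[\tau,m,ca]$ agrees with $c\Lambda$ on $C$. It agrees with $c\Lambda$ everywhere, since $C$ spans $E$. It follows that
$$\Lambda[\tau,m,a]=G_\tau(m)\cdot a$$
for vectors $G_\tau(m)$ with $G_\tau(m)\cdot m=0$. Define $G_S$ from these vectors as in Definition 3.2. Then
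$$G_S(p)\cdot q\le0\qquad\text{for }q\in\mathit{sel}(S)\text{ and positive rational }p. \tag{6}$$

**Step 2: monotonicity.** Let $m^1,m^2\in\mathbb Q^\tau$ be positive, and put $a=m^1+m^2$. Take $W(\varphi,2)$, where the fibres of $\varphi$ have sizes proportional to $a$. This sample selects the constant vector $q$ whose profiles all equal $a$. Put
$$p(u,y)=q(u,y)\,m^{y_0}_{\varphi(u)}\big/a_{\varphi(u)} .$$
The profile of $p$ is $m^i$ for $\sigma_{0,i}$, and $a/2$ for every $\sigma_{k,i}$ with $k\neq0$. So (6) reduces to
$$G_\tau(m^1)\cdot m^2+G_\tau(m^2)\cdot m^1\le0. \tag{7}$$

This implies that $G_\tau$ is bounded near every positive vector. Indeed, choose a basis of positive rational vectors $a_j$ whose cone contains the given vector in its interior. For nearby rational $m$, (7) bounds each $G_\tau(m)\cdot a_j$ from above. The identity $G_\tau(m)\cdot m=0$ then bounds each of them from below.

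For a positive distribution $\pi$ on $\tau$, let $\psi_\tau(\pi)$ be a limit point of $G_\tau(m)$ as rational $m\to\pi$. Extend $\psi_\tau$ homogeneously. Passing to the limit in (7) gives
$$\psi_\tau(a)\cdot m+G_\tau(m)\cdot a\le0 \tag{8}$$
for positive $a$ and positive rational $m$. A second passage to the limit gives the inequality in (1), and orthogonality is also preserved by limits. Thus the $\psi_\tau$ are scores.

**Step 3: $\mathit{sel}\subseteq\mathit{sel}_\psi$.** Let $q\in\mathit{sel}(S)$ and let $p$ be positive. Let positive rational vectors $v$ tend to $p+q$. By (8), (6) and local boundedness,
$$F_S(p)\cdot v\ \le\ -G_S(v)\cdot p\ =\ G_S(v)\cdot q+G_S(v)\cdot(v-p-q)\ \le\ o(1).$$
The left side tends to $F_S(p)\cdot q$. Hence $q\in\mathit{sel}_\psi(S)$.

**Step 4: single bounds.** Let $t$ be a bound on two states that selects a positive $b$. We claim that $\mathit{sel}_\psi(t)\subseteq\mathit{sel}(t)$.

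Suppose that $a\in\mathit{sel}_\psi(t)\setminus\mathit{sel}(t)$. Choose a rational $m\notin\mathit{sel}(t)$ strictly between $a$ and $b$. Then $\xi(t,m,b)$ is a unit, so $G_t(m)\cdot b<0$, and hence $G_t(m)\cdot a>0$. Put $v=m+a$. From $F_t(v)\cdot a\le0$ we get $F_t(v)\cdot m\ge0$. Now (8) gives $G_t(m)\cdot a=G_t(m)\cdot v\le0$, a contradiction.

**Step 5: $\mathit{sel}_\psi\subseteq\mathit{sel}$.** Let $q\in\mathit{sel}_\psi(S)$. Both rules satisfy P2, so after splitting states we may assume that $q_i<1$ for all $i$. Fix a small $\delta>0$. For each $i$ with $q_i>0$, P5 and P2 give two unconditional bounds on the probability of $i$. Under *sel*, both allow the value $q_i$, one excludes $q_i+\delta$, and the other excludes $q_i-\delta$. Let $T$ be the sum of all these bounds.

By Step 3, each of them also selects $q$ under $\mathit{sel}_\psi$. We now use Step 3, then P3 and P4 for $\mathit{sel}_\psi$, and then Step 4. For every $\varepsilon>0$ this gives
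$$\emptyset\ne\mathit{sel}(S+\varepsilon T)\subseteq\mathit{sel}_\psi(S+\varepsilon T)\subseteq\bigcap_{t\text{ in }T}\mathit{sel}_\psi(t)\subseteq\bigcap_{t\text{ in }T}\mathit{sel}(t).$$
Let $\varepsilon\to0$. By P1, $\mathit{sel}(S)$ contains a distribution $p$ with $|p_i-q_i|\le\delta$ on the support of $q$. As $\delta\to0$ these distributions tend to $q$, so $q\in\mathit{sel}(S)$. This completes the proof of Theorem 3.3. ∎

## 5 Likelihood and Equivariance

Call *sel* a *likelihood rule* if there is a real function $\ell$ such that the positive members of $\mathit{sel}(S)$ are always exactly the maximizers of $\sum_sw_s\ell(s,p)$ among the positive distributions. There may be no maximizers, and we assume nothing about the boundary of the simplex.

A rule is *equivariant* [Jaeger, 2001] if dividing all constraints coordinatewise by a positive vector multiplies the selected distributions by that vector, up to normalization.

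**Theorem 5.1** (i) No likelihood rule satisfies P1, P2 and P5. (ii) No equivariant rule satisfies P1–P5.

*Proof.* In case (i), P3 holds for positive distributions. P4 holds for positive $q$, because the positive members of $\mathit{sel}(S+wt)$ then lie in the closed set $\mathit{sel}(t)$ and are dense in $\mathit{sel}(S+wt)$. Define $C$ using positive $q$ only. Lemmas 4.1–4.4 and Steps 1–4 then invoke P3 and P4 only at positive vectors; in Lemma 4.3 this is ensured by $c>0$. So in both cases we have scores for which Step 4 holds and every positive member of $\mathit{sel}(S)$ lies in $\mathit{sel}_\psi(S)$.

Take a bound $t$ on two states whose selected interval meets $(0,1)$ and lies to the left of $1/2$. Write (4) for $t$ with the conditional probability of the first state as the coordinate $x$. By Step 4 and monotonicity, $h$ lies between two positive constants near $1/2$. Below, $h_1$ and $h_2$ denote values of $h$ in that neighbourhood.

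(i) Take a $2\times2$ array of cells, each containing a first and a second state. Let $S$ consist of $t$ conditional on each row, and the mirror image of $t$ conditional on each column. Define $T$ by exchanging $t$ and its mirror image. By Lemma 4.1, both samples select the uniform distribution. For a likelihood rule, every positive member of $\mathit{sel}(S+T)$ must therefore lie in $\mathit{sel}(S)$.

Let $q$ have the value $\eta>0$ on the four states of the first row, and 1 elsewhere. The sum of $t$ and its mirror image selects $1/2$, so $q\in\mathit{sel}(S+T)$. Obtain $v$ from $q$ by moving mass $\varepsilon$ from the second to the first state of cell $(1,1)$. By (4),
$$F_S(v)\cdot q=\varepsilon\bigl((2+2\eta)h_1-4\eta h_2\bigr).$$
This is positive if $\eta$ is small and $\varepsilon$ is much smaller. So $q\notin\mathit{sel}(S)$, a contradiction.

(ii) Put a copy of $t$ on each of the ordered pairs $(1,2),(2,3),(3,4),(4,1)$. This sample selects the uniform distribution. Dividing its constraints by $q=(\eta,\eta,1,1)$ gives a sample $S$ in which the bounds on $(1,2)$ and $(3,4)$ are unchanged. Equivariance requires $q\in\mathit{sel}(S)$. Let
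$$v=(\eta(1+\varepsilon),\ \eta(1-\varepsilon),\ 1-\varepsilon,\ 1+\varepsilon).$$
On $(2,3)$ and $(4,1)$ this vector is proportional to $q$. Hence $F_S(v)\cdot q=2\varepsilon(h_1-\eta^2h_2)$, which is positive for small $\eta$ and $\varepsilon$. So $q\notin\mathit{sel}(S)$. ∎

## 6 Robust Estimation

We now consider the rules (3) with $h(x)=x$ and with $h(x)=\max(x,0)$. The first reads a bound as an estimate, and the second takes it at face value. Both satisfy P5.

For these rules $F_s$ extends continuously to $\Delta(D)$, with entries in $[-1,1]$. Moreover,
$$q\in\mathit{sel}(S)\iff F_S(q)\cdot p\ge0\ \text{ for all }p\in\Delta(D). \tag{9}$$
The implication from right to left is monotonicity. For the converse, test (2) at $v=q+\varepsilon p$ with $p$ positive. This gives $F_S(v)\cdot p\ge0$, and we pass to the limit.

We measure error by
$$\begin{aligned}d_s(p,q)&=-F_s(p)\cdot q-F_s(q)\cdot p\\&=p(B_s)\,q(B_s)\,\bigl(h(x_s(q))-h(x_s(p))\bigr)\bigl(x_s(q)-x_s(p)\bigr)\ \ge0 .\end{aligned}$$
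For $h(x)=x$ and a bound, this is $p(B)q(B)\,(q(A\mid B)-p(A\mid B))^2$.

By (9), if $F_S(p)=0$, then $p$ is selected, and every selected $q$ has $d_s(p,q)=0$ for all $s$ in the sample. Hence the second rule returns exactly the admissible region whenever that region contains a positive distribution. The first rule gives $p(A\mid B)=p(B)=0.5$ in Example 1.1, and its selection includes the uniform distribution in Example 1.2. From a lower and an upper bound on one probability it selects their midpoint.

**Theorem 6.1** Use either of the two rules on a domain of $n$ states. Let $p$ be a distribution, and let $s_1,s_2,\dots$ be random constraints with
$$\mathbb E\,[F_{s_k}(p)\mid s_1,\dots,s_{k-1}]=0\qquad\text{for all }k. \tag{10}$$
Let $R_N$ be the maximum of $\frac1N\sum_{k\le N}d_{s_k}(p,q)$ over $q\in\mathit{sel}(s_1+\dots+s_N)$. For $0<\delta<1$, each of the inequalities
$$R_N\le\sqrt{\frac{2\ln(n/\delta)}N},\qquad\quad R_N\le\frac{4\bigl((n-1)\ln(N+1)+\ln(1/\delta)\bigr)}N$$
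holds with probability at least $1-\delta$.

If the $s_k$ are also independent and identically distributed, and $\mathbb E\,d_{s_1}(p,q)>0$ for all $q\neq p$, then the selected sets converge to $\{p\}$ almost surely.

*Proof.* Put $Z_k(q)=F_{s_k}(p)\cdot q$ and $d_k=d_{s_k}(p,q)$. For selected $q$, (9) gives $\sum d_k\le-\sum Z_k$. The first bound follows by applying Azuma's inequality to the $n$ coordinates of $-\sum_kF_{s_k}(p)$.

For the second bound we use $Z_k^2\le d_k$. This follows directly from (4) when $h$ is the identity at both $x_{s_k}(p)$ and $x_{s_k}(q)$. In the remaining cases, either $Z_k=0$ or $d_k=|Z_k|\le1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, every selected $q$ satisfies
$$\sum_kd_k\ \le\ \sum_k(-2Z_k-Z_k^2)\ \le\ 4\ln\Pi(q),\qquad\Pi(q)=\prod_{k\le N}\bigl(\mathbf 1-\tfrac12F_{s_k}(p)\bigr)\cdot q .$$

We now use the mixture argument of Cover and Ordentlich [1996]. The polynomial $\Pi$ is a nonnegative combination of multinomial probabilities of degree $N$. Each of these is at most 1 and has mean $\binom{N+n-1}{n-1}^{-1}$ under the uniform measure on $\Delta(D)$. So the maximum of $\Pi$ is at most $(N+1)^{n-1}$ times its mean. By (10) this mean has expectation 1, and Markov's inequality gives the second bound.

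Finally, take $\delta=N^{-2}$. By the Borel–Cantelli lemma, $R_N\to0$ almost surely. The functions $d_s(p,\cdot)$ are continuous and uniformly bounded on a compact set. Their empirical means therefore converge uniformly, almost surely, to $\mathbb E\,d_{s_1}(p,\cdot)$. This continuous function vanishes only at $p$, which proves the last claim. ∎

For the first rule and a sample of bounds, (10) holds if each reported number has mean $p(A\mid B)$, given the events $A,B$ and the past. The questions may be chosen adaptively, and each source may have its own error distribution. For the second rule, (10) holds if all constraints are true. It also holds for bounds if, given the question and the past, the expected violations of upper and of lower bounds are equal.

These hypotheses are not comparable with those of Jaeger's theorem. His invariant families need not satisfy (10). On the other hand, they cannot consist of bounds whose conditions have three or more states, because reweighting does not preserve that class. Note also that the finite-sample bounds say little about conditions to which $p$ or $q$ gives small probability.

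Approximate equilibria are easy to compute. Run the Hedge algorithm [Freund and Schapire, 1997] for $K$ rounds, with loss vector $F_S(p^k)/N$ at the current iterate $p^k$. With the usual tuning its regret is at most $\sqrt{2K\ln n}$. Since $F_S(q)\cdot p^k\le F_S(p^k)\cdot(p^k-q)$, the average iterate $\bar p$ satisfies $F_S(q)\cdot\bar p\le N\sqrt{2\ln n/K}$ for all distributions $q$.

## 7 Conclusion

Under P1–P5, the form of a selection rule for constraint data is determined. It must balance conditional bets whose stakes are proportional to the probabilities of their conditions. Likelihood maximization and equivariance are incompatible with these principles. Balance rules can nevertheless weigh repeated evidence, resolve conflicts and, under the hypotheses of Theorem 6.1, recover the true distribution.

The principles do not single out one rule. They reduce the search for a best rule to the choice of a monotone score for each type of constraint, much as robust statistics chooses an influence function. We have not determined which scores are most efficient for a given class of mechanisms, nor whether P4 follows from the other principles.
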